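# Dimension-Free Stability of Optimal Transport and Domain Generalization under CD(K,∞)

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization asks what finitely many source domains reveal about unseen ones. Recent work models domains as random points of the Wasserstein space over a representation space. It proposes that two quantities govern generalization: a Ricci lower bound $K$ and a constant $C$ that measures the failure of invariance. In the existing bound, however, these quantities control only a confidence term, and only for risks that are linear in the domain. We show that they control the basic nonlinear task on the domain space, which is to learn the barycenter onto which all domains are aligned. Our main geometric result is that, under $\mathrm{CD}(K,\infty)$, optimal transport between measures with $L^p$ densities is uniformly convex and has Hölder stable displacement fields, with constants independent of the dimension. It needs no lower bound on the densities and no regularity of the transport maps. On Euclidean spaces and spheres of any dimension, the barycenter of $m$ source domains then has generalization error $\tilde O(K^{-1}\sqrt{C/m})$ and $W_1$ estimation error $\tilde O(\sqrt{C/K}\,m^{-1/4})$. Finally, we prove that the latter rate is minimax optimal up to logarithms.

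## 1 Introduction

In domain generalization, a model is built from several source domains and then used on a domain that was never observed. A common strategy is to learn a template distribution from the sources and to transport each new domain onto it before predicting (Gnassounou et al., 2023). The template of least average transport cost is the Wasserstein barycenter (Agueh and Carlier, 2011). This raises a basic question: how many source domains are needed before the learned alignment also works on unseen domains?

The sample-level version of this question has a classical answer. The mean of $m$ points of a Hilbert space has error of order $m^{-1/2}$ in every dimension, because the squared distance is strongly convex. In Wasserstein space that argument breaks down. The squared distance is not convex along geodesics, and it can be affine along mixtures.

Wang et al. (2026) propose that generalization across domains is governed by the curvature and the invariance of the representation space. They assume that the domains have bounded $L^2$ densities with respect to a $\mathrm{CD}(K,\infty)$ reference measure. Their bound keeps a distribution-level Rademacher complexity as an unevaluated term, and it does not cover a learned alignment. The known rates for barycenters do not fill this gap. They either assume smooth transport maps out of the unknown barycenter or depend on the dimension.

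This paper derives the missing convexity from curvature and invariance. We regularize optimal transport by entropy and prove that the resulting random displacement is close to Gaussian in relative entropy. All terms proportional to the dimension cancel exactly in this comparison. Gaussian concentration then limits how fast an optimal plan can move when its marginals change.

Our contributions are the following.

- We prove dimension-free uniform convexity of the squared Wasserstein distance, and dimension-free Hölder stability of optimal displacement fields. The only curvature hypothesis is $\mathrm{CD}(K,\infty)$.
- We deduce generalization bounds for barycentric alignment that contain neither a complexity term nor the dimension.
- We determine the minimax rate for learning the template, up to logarithms. It is $m^{-1/4}$ for $L^2$ densities, strictly slower than the sample-level rate.

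## 2 Preliminaries

### 2.1 Basic Notations and Definitions of Barycentric Alignment

Let $(\mathbb Z,\mathsf d)$ be the representation space, and let $c=\mathsf d^2/2$. A domain is a probability measure $D$ on $\mathbb Z$. The source domains $D_1,\dots,D_m$ are drawn independently from a meta-distribution $\mathcal P$. We study the distribution level, so each $D_i$ is observed exactly.

The cost of aligning $D$ with a template $b$ is $J(D,b)=\frac12W_2^2(D,b)$. The population risk, the empirical risk and the domain generalization error are

$$
\mathcal E(b)=E_{D\sim\mathcal P}J(D,b),\qquad \hat{\mathcal E}(b)=\frac1m\sum_{i=1}^mJ(D_i,b),\qquad \mathrm{Err}(b)=\mathcal E(b)-\hat{\mathcal E}(b).
$$

The barycenter $b^*$ minimizes $\mathcal E$ over all probability measures, and the empirical barycenter $\hat b$ minimizes $\hat{\mathcal E}$. The symbol $\mathbb E$ denotes expectation over the source domains.

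### 2.2 Existing Rates for Empirical Barycenters

The two results closest to ours are the following.

**Theorem 1 (Known Rates on $\mathbb R^d$).**

1. (Le Gouic et al., 2023.) Suppose each domain is the image of $b^*$ under the gradient of an $\alpha$-strongly convex, $\beta$-smooth function, with $\beta-\alpha<1$. Then $\mathbb EW_2^2(\hat b,b^*)=O(1/m)$, with a dimension-free constant.
2. (Carlier et al., 2024.) Suppose the domains lie in a ball and have densities bounded above and below on supports of bounded perimeter. Suppose also that their Kantorovich functionals satisfy a strong convexity estimate. Then $\mathbb EW_2(\hat b,b^*)=O(m^{-1/30})$, with a constant that depends on $d$.

The first result assumes regularity of unknown maps, which bounds on densities do not provide. The second is not uniform in the dimension. Our framework removes both restrictions.

## 3 Main Result

We first describe the spaces and domains under study. We then prove the convexity inequality, and finally derive the generalization bound.

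### 3.1 Definitions of Regular Domains on Wasserstein Space

**Assumption 1.** The space $\mathbb Z$ is $\mathbb R^d$ or a closed connected $d$-dimensional Riemannian manifold. The reference probability measure is $\nu=e^{-U}\mathrm{vol}$, where $U$ is smooth with bounded Hessian. The $\mathrm{CD}(K,\infty)$ condition holds:

$$
\mathrm{Ric}+\nabla^2U\ge K>0.
$$

This assumption is in force throughout. Gaussian spaces and round spheres are examples. The upper bound on the Hessian is only qualitative and enters none of our rates.

**Definition 1 (Regular Domains).** Fix $p\in(1,\infty]$ and let $q=p/(p-1)$. For $\Lambda\ge1$, let $\mathbb D_\Lambda$ be the set of probability measures $D$ such that

$$
D(S)\le\Lambda\,\nu(S)^{1/q}\quad\text{for every Borel set }S.
$$

**Remark 1.** By Hölder's inequality, $\|\mathrm dD/\mathrm d\nu\|_{L^p(\nu)}\le\Lambda$ implies $D\in\mathbb D_\Lambda$. The $C$-regular problems of Wang et al. (2026) are covered by $p=q=2$ and $\Lambda=\sqrt C$. Their invariance measure is $(C-1)^{-1/2}$. We do not require $\nu$ to be the mean of the domains.

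For $D\ll\nu$, write the optimal map from $D$ to $b$ as $T_{D,b}(y)=\exp_yv_{D,b}(y)$. We call $v_{D,b}$ the displacement field. On $\mathbb R^d$ it equals $T_{D,b}(y)-y$.

**Definition 2 (Convexity Gap).** For a domain $D$ and templates $b_0,b_1$, set

$$
\Delta_D(b_0,b_1)=J(D,b_0)+J(D,b_1)-2J\Big(D,\frac{b_0+b_1}2\Big)\ge0.
$$

We write $H(\mu)=\mathrm{KL}(\mu\|\nu)$. The notation $\lesssim$ hides a constant that depends only on $p$.

### 3.2 Dimension-Free Convexity Analysis on Wasserstein Space

The first result concerns the kernels that arise in entropic optimal transport.

**Theorem 2 (Gaussian Fluctuations of Entropic Displacements).** Let $s>0$. Let $\alpha\ll\mathrm{vol}$ be a measure such that

$$
Q_y(\mathrm dx)=\frac{e^{-c(y,x)/s}\,\alpha(\mathrm dx)}{\int e^{-c(y,\cdot)/s}\,\mathrm d\alpha}
$$

is a probability measure for every $y$. Suppose that $\mu=\int Q_y\,\nu(\mathrm dy)$ has finite entropy. Let $\tilde Q_y$ be the law of $\log_yX$ for $X\sim Q_y$, and let $\bar u(y)$ be its mean. Then

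$$
\int\mathrm{KL}\big(\tilde Q_y\,\big\|\,\mathcal N(\bar u(y),sI)\big)\,\nu(\mathrm dy)\le H(\mu)+As,
$$

where $A$ depends only on $(\mathbb Z,\nu)$.

Appendix C contains the proof. The dimension enters only through $As$, which disappears when we let $s\to0$. This leads to our main geometric result.

**Theorem 3 (Dimension-Free Uniform Convexity).** Let $D,b_0,b_1\in\mathbb D_\Lambda$, let $\varepsilon\in(0,1]$, and put $L=\log(e\Lambda/\varepsilon)$. Then

$$
\int|v_{D,b_0}-v_{D,b_1}|\,\mathrm dD\ \lesssim\ \sqrt{\Lambda^q\varepsilon^{1-q}L^3\,\Delta_D(b_0,b_1)}+\varepsilon\sqrt{\frac LK}.
$$

Optimizing $\varepsilon$ shows that the convexity gap dominates the $(q+1)$-th power of the left side, up to logarithms. The modulus is quadratic for bounded densities and cubic for $L^2$ densities.

**Corollary 1 (Dimension-Free Hölder Stability).** Let $D,b_0,b_1\in\mathbb D_\Lambda$, and suppose that $t=\sqrt K\,W_1(b_0,b_1)\in(0,1]$. Then

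$$
\int|v_{D,b_0}-v_{D,b_1}|\,\mathrm dD\ \lesssim\ \frac{\log^2(e\Lambda/t)}{\sqrt K}\,(\Lambda^qt)^{1/(q+1)}.
$$

Both statements are proved in Appendix D.

### 3.3 A Domain Generalization Error Bound without a Complexity Term

To pass from displacements to their endpoints, let $-\kappa\le0$ be a lower bound on the sectional curvature. On Euclidean spaces and spheres, $\kappa=0$.

**Theorem 4 (Domain Generalization Error Bound).** Let $\mathcal P$ be any meta-distribution on $\mathbb D_\Lambda$. Put $L=\log(e\Lambda m)$ and $\Theta=L^5\exp\big(c_p\sqrt{\kappa L/K}\big)$, where $c_p$ depends only on $p$. The following bounds hold.

(i) *Generalization error and excess risk:*

$$
\mathbb E\big[\mathcal E(\hat b)-\mathcal E(b^*)\big]\le\mathbb E\,\mathrm{Err}(\hat b)\lesssim\frac{\Theta\Lambda}{K}\,m^{-1/q}.
$$

(ii) *Estimation of the template:*

$$
\sqrt K\,\mathbb EW_1(\hat b,b^*)+K\,\mathbb EW_2^2(\hat b,b^*)\lesssim\Theta\Lambda\,m^{-1/(2q)}.
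$$

(iii) *Alignment of an unseen domain:*

$$
\mathbb E\,E_{D\sim\mathcal P}\int\mathsf d\big(T_{D,\hat b},T_{D,b^*}\big)\,\mathrm dD\lesssim\frac{\Theta\Lambda}{\sqrt K}\,m^{-1/(q(q+1))}.
$$

The proof is in Appendix E. The factor $\Theta$ is polylogarithmic when $\kappa=0$, and it is $m^{o(1)}$ for fixed $\kappa/K$ and $\Lambda$. Apart from this factor, the two main cases read as follows.

| Density assumption | Generalization error | Template error in $W_1$ | Alignment error |
|---|---|---|---|
| Squared $L^2$ norm at most $C$ | $K^{-1}\sqrt{C/m}$ | $\sqrt{C/K}\,m^{-1/4}$ | $\sqrt{C/K}\,m^{-1/6}$ |
| Bounded by $\Lambda$ | $\Lambda/(Km)$ | $\Lambda/\sqrt{Km}$ | $\Lambda/\sqrt{Km}$ |

**Remark 2.** Part (iii) also controls prediction. Let $f$ be a labeling function and let the loss $\ell$ be $1$-Lipschitz in its first argument. Consider the aligned risk $\int\ell(h\circ T_{D,b},f)\,\mathrm dD$. Its values at $b=\hat b$ and $b=b^*$ differ by at most the integral in (iii), simultaneously for all $1$-Lipschitz hypotheses $h$.

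## 4 Optimality

### 4.1 Impact of Source Domain Number

**Theorem 5 (Minimax Lower Bound).** There are absolute constants $c_0>0$ and $\Lambda_0$ with the following property. Let $d\ge2$, $\nu=\mathcal N(0,I_d/K)$ and $\Lambda\ge\Lambda_0$. Put $r=\min\{1,\Lambda m^{-1/(2q)}\}$. Every estimator $\tilde b$ based on $m$ source domains satisfies

$$
\sup_{\mathcal P}\mathbb EW_1(\tilde b,b^*)\ge\frac{c_0r}{\sqrt K},\qquad \sup_{\mathcal P}\mathbb EW_2^2(\tilde b,b^*)\ge\frac{c_0r}K,\qquad \sup_{\mathcal P}\mathbb E\big[\mathcal E(\tilde b)-\mathcal E(b^*)\big]\ge\frac{c_0r}{K\sqrt m}.
$$

The suprema are over meta-distributions whose domains satisfy $\|\mathrm dD/\mathrm d\nu\|_{L^p(\nu)}\le\Lambda$.

The proof is in Appendix F. Theorem 4(ii) is therefore optimal in $m$, $K$ and $\Lambda$ for every $p$, up to logarithms, once $r<1$. For bounded densities, the same holds for all three parts of Theorem 4. For $p<\infty$, we do not know whether (i) and (iii) are optimal.

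### 4.2 Impact of Template Regularity

Theorem 3 needs regular templates, and not only a regular source. Take $D=b_0=\nu=\mathcal N(0,I_d)$. Let $b_1$ be the image of $\nu$ under the gradient of the convex function $|y|^2/2+\max_jy_j$. Then $|v_{D,b_0}-v_{D,b_1}|=1$ almost everywhere, and $J(D,b_1)=1/2$.

This map increases the $1$-Lipschitz function $\max_jy_j$ by exactly one. The variance of that function under $\nu$ tends to zero as $d\to\infty$. Projecting by it gives $2J(D,\frac{b_0+b_1}2)\ge\frac12-o(1)$, so $\Delta_D(b_0,b_1)\to0$. Hence no dimension-free modulus of convexity exists for unrestricted templates.

## 5 Conclusion

A Ricci lower bound and an integrability bound on densities make optimal transport uniformly convex, with no dependence on the dimension. Barycentric alignment therefore generalizes from a number of source domains that does not grow with the dimension of the representation. Under $C$-regularity, the optimal exponent for learning the template is $1/4$, against $1/2$ for a sample mean. Our results concern smooth spaces and exactly observed domains. It remains open whether the sectional curvature factor in Theorem 4 can be removed.

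## Appendix A. Related Work

### A.1 Domain Generalization

The meta-distribution model is due to Blanchard et al. (2011). Gouk et al. (2024) study its Rademacher and minimax theory, and Dwork et al. (2025) count the domains needed for classification. We take the combination of $\mathrm{CD}(K,\infty)$ with density bounds from Wang et al. (2026).

### A.2 Stability of Optimal Transport and Barycenters

The study of general barycenter rates began with Ahidar-Coutrix et al. (2020) and led to the results in Theorem 1. Carlier et al. (2024) pass from convexity along mixtures to statistical rates through the replacement argument of Shalev-Shwartz et al. (2010). We use the same argument for Theorem 4(i).

Hölder stability of transport maps is proved by Delalande and Mérigot (2023), and on manifolds by Kitagawa et al. (2025). OpenAI (2026) and Letrouit and Manole (2026) obtain sharp exponents. These results allow singular targets. To our knowledge, their estimates for maps have constants that depend on the dimension or on the manifold.

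Theorem 2 is an entropic counterpart of the trace and determinant computation behind Gaussian transport inequalities (Cordero-Erausquin, 2002) and dimension-free Sobolev estimates (Kolesnikov, 2013). Entropic regularization is used in place of regularity theory by Chewi and Pooladian (2023) and Kitagawa et al. (2025).

## Appendix B. Wasserstein Geometry

We use the following known facts.

**(G1) Optimal plans.** A sub-plan of an optimal plan is optimal between its own marginals. For the cost $c$ and an absolutely continuous source $D$, the optimal plan is unique and is induced by a map $T=\exp v$. Moreover, $T(y)$ lies outside the cut locus of $y$ almost everywhere, and optimal plans are weakly stable. If plans with first marginal $D$ converge weakly to $(\mathrm{id},T)_\#D$, then $\mathsf d(x,T(y))\to0$ in measure. Hence also $\log_yx-v(y)\to0$ in measure. See Villani (2009, Chapters 4, 5 and 10) and Cordero-Erausquin et al. (2001).

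**(G2) Curvature.** The entropy $H$ is convex along $W_2$ geodesics, and $W_2^2(\mu,\nu)\le2H(\mu)/K$ (Villani, 2009, Chapters 17 and 22).

**(G3) Barycenters.** A meta-distribution with $E_DH(D)<\infty$ has a barycenter $b$ (Le Gouic and Loubes, 2017). It is unique, because (G1) makes $J(D,\cdot)$ strictly convex. It satisfies $H(b)\le E_DH(D)$ (Han et al., 2024, Theorem 1.3).

**(G4) Sharp logarithmic Sobolev inequality.** There is a constant $A_0=A_0(\mathbb Z)$ such that, for every $s>0$ and every positive locally Lipschitz probability density $r$ with finite second moment,

$$
\int r\log r\le\frac s2\int r\,|\nabla\log r|^2-d-\frac d2\log(2\pi s)+A_0s.
$$

On $\mathbb R^d$ this is the Euclidean inequality, with $A_0=0$. On a closed manifold it is Brendle (2022, Theorem 1), applied to a rescaled isometric embedding in Euclidean space.

**(G5) Entropic transport.** Let $D,b$ be absolutely continuous measures of equal mass with finite second moments. Suppose that $b$ has positive density and finite entropy. For each $s>0$ there are $\varphi\in L^1(D)$ and $\psi\in L^1(b)$ such that

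$$
Q_y(\mathrm dx)=e^{(\varphi(y)+\psi(x)-c(y,x))/s}\,\nu(\mathrm dx)
$$

is a Markov kernel carrying $D$ to $b$. As $s\to0$, the value $\int\varphi\,\mathrm dD+\int\psi\,\mathrm db$ tends to $J(D,b)$, and the plans converge weakly to the optimal plan (Nutz, 2022, Sections 4 and 5). Here the density of $b$ has been absorbed into $\psi$.

The set $\mathbb D_\Lambda$ is convex and weakly compact, and it contains $\nu$. If $\mu\in\mathbb D_\Lambda$, then any probability measure below $\mu/\theta$ lies in $\mathbb D_{\Lambda/\theta}$. Define

$$
w(\Lambda)=\sqrt{8q\log(e\Lambda)/K}.
$$

**Lemma 1.** Let $\mu,\mu',\mu''\in\mathbb D_\Lambda$, let $\xi\in(0,1]$, and put $R=w(\Lambda/\xi)$.

(a) The density $\rho=\mathrm d\mu/\mathrm d\nu$ satisfies $\mu(\rho>\Lambda^q\xi^{1-q})\le\xi$. Also $H(\mu)\le q\log(e\Lambda)$ and $W_2(\mu,\mu')\le w(\Lambda)$.

(b) Let $\pi$ be optimal between $\mu$ and $\mu'$ for the cost $\mathsf d$ or $c$. Then $\pi(\mathsf d>R)\le\xi$. The integral of $\mathsf d$ over any sub-plan of mass at most $\xi$ is at most $\xi R$.

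(c) Let $J_R$ be the optimal transport cost for $c_R=\frac12\min(\mathsf d,R)^2$. Then

$$
0\le J(\mu,\mu')-J_R(\mu,\mu')\le\xi R^2,\qquad W_2^2(\mu,\mu')\le RW_1(\mu,\mu')+\xi R^2,
$$

$$
|J(\mu,\mu')-J(\mu,\mu'')|\le RW_1(\mu',\mu'')+\xi R^2.
$$

(d) The barycenter of any meta-distribution on $\mathbb D_\Lambda$ lies in $\mathbb D_{e\Lambda}$.

*Proof.* (a) If $q=1$, then $\rho\le\Lambda$. Otherwise the set $S=\{\rho>\Lambda^q\xi^{1-q}\}$ satisfies $\mu(S)^q\le\Lambda^q\nu(S)\le\xi^{q-1}\mu(S)$, so $\mu(S)\le\xi$. Integrating this tail bound gives $H(\mu)\le q\log\Lambda+q-1$. The bound on $W_2$ follows from (G2).

(b) A normalized sub-plan of mass $\theta$ is optimal between two members of $\mathbb D_{\Lambda/\theta}$. Its mean distance is therefore at most $w(\Lambda/\theta)$. For the part $\{\mathsf d>R\}$, this forces $\theta\le\xi$. The second claim follows because $\theta\mapsto\theta\,w(\Lambda/\theta)^k$ increases on $(0,1]$ for $k=1,2$.

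(c) In a $c_R$-optimal plan, let $\theta$ be the mass of $\{\mathsf d>R\}$. That part is $c_R$-optimal, so $R\le w(\Lambda/\theta)$ and again $\theta\le\xi$. Recoupling it optimally for $\mathsf d^2$ costs at most $\theta\,w(\Lambda/\theta)^2\le\xi R^2$. This proves the first bound. The same recoupling of a $W_1$-optimal plan proves the second. The third follows from the first, since $c_R$ is $R$-Lipschitz in each variable.

(d) Let $b$ be the barycenter and let $\theta=b(S)>0$. Let $\theta D^S\le D$ be the part of $D$ that its optimal map sends into $S$. Then $b|_S/\theta$ is the barycenter of the measures $D^S$, since otherwise we could improve $b$ by replacing $b|_S$. By (G3) and (a),

$$
\log\frac1{\nu(S)}\le H(b|_S/\theta)\le q\log\frac{e\Lambda}\theta.
$$

This rearranges to $\theta\le e\Lambda\,\nu(S)^{1/q}$. ∎

## Appendix C. Proof of Theorem 2

*Proof.* Draw $Y\sim\nu$ and $X\sim Q_Y$, and write $E$ for expectation over this pair. Put $u=\log_YX$ and $V=E|u-\bar u(Y)|^2$. By (G2), $V$ is finite. The conditional density of $Y$ given $X=x$, with respect to volume, is

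$$
r_x(y)\propto\frac{e^{-U(y)-c(y,x)/s}}{\int e^{-c(y,\cdot)/s}\,\mathrm d\alpha}.
$$

It is positive and locally Lipschitz. Since $\nabla_yc=-u$ off the cut locus,

$$
\nabla\log r_x(y)=\frac{u-\bar u(y)}s-\nabla U(y)\quad\text{almost everywhere}.\tag{1}
$$

**(1) Entropy of the reverse kernel.** Apply (G4) to $r_X$ and average over $X$. The cross term from (1) has mean zero, because $E[u\mid Y]=\bar u(Y)$. With $A=A_0+\frac12\int|\nabla U|^2\mathrm d\nu$, we get

$$
E\log r_X(Y)\le\frac V{2s}-d-\frac d2\log(2\pi s)+As.\tag{2}
$$

**(2) Integration by parts.** The function $c(\cdot,x)$ is semiconcave, so its distributional Laplacian is at most its pointwise Laplacian. Thus

$$
\int\langle\nabla r_x,u\rangle\,\mathrm{dvol}\le\int r_x\operatorname{tr}\nabla_y^2c\ \mathrm{dvol}.
$$

On $\mathbb R^d$, this follows for $\mu$-almost every $x$ by a cutoff, since $u$ and the right side of (1) are square integrable. Averaging over $X$ and using (1) gives

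$$
\frac Vs\le E\big[\operatorname{tr}\nabla_y^2c+\langle\nabla U(Y),u\rangle\big].\tag{3}
$$

The trace is bounded above, so (3) also shows that it is integrable.

**(3) The curvature inequality.** Let $x=\exp_yu$ lie outside the cut locus of $y$. Let $\mathcal J$ be the Jacobian of $\exp_y$ at $u$. We claim that

$$
\log\mathcal J+U(y)-U(x)\le d-\operatorname{tr}\nabla_y^2c-\langle\nabla U(y),u\rangle.\tag{4}
$$

Put $\gamma_t=\exp_y(tu)$ and $S_t=\nabla_y^2c(y,\gamma_t)$. Let $B(t)$ be the Jacobi matrix along $\gamma$ with $B(0)=I$ and $B'(0)=I-S_1$. Then

$$
B(t)=(\mathrm d\exp_y)_{tu}\,\big(S_t+tB'(0)\big),\qquad S_t\ge tS_1
$$

(Cordero-Erausquin et al., 2001). Hence $B(t)$ is invertible on $[0,1]$, and $\det B(1)=\mathcal J$. The matrix $B'B^{-1}$ is symmetric, so the Riccati equation gives

$$
\big(\log\det B(t)-U(\gamma_t)\big)''=-\operatorname{tr}\big((B'B^{-1})^2\big)-(\mathrm{Ric}+\nabla^2U)(\dot\gamma,\dot\gamma)\le0.
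$$

This concave function lies below its tangent at $t=0$. Evaluating at $t=1$ proves (4).

**(4) Cancellation.** By Bayes' rule and a change of variables, the density of $\tilde Q_y$ at $u$ is

$$
r_x(y)\,\frac{\mathrm d\mu}{\mathrm d\nu}(x)\,e^{U(y)-U(x)}\,\mathcal J.
$$

The averaged relative entropy in the theorem is therefore

$$
E\log r_X(Y)+H(\mu)+E\big[\log\mathcal J+U(Y)-U(X)\big]+\frac d2\log(2\pi s)+\frac V{2s}.
$$

By (3) and (4), the third term is at most $d-V/s$. After inserting (2), all terms in $d$ and $V$ cancel, leaving $H(\mu)+As$. ∎

We record one consequence. Let $F(y,\cdot)$ be $1$-Lipschitz on each tangent space, and couple $\tilde Q_y$ optimally with $\mathcal N(\bar u(y),sI)$. The Gaussian Poincaré and Talagrand inequalities give $\mathrm{Var}_{\tilde Q_y}F\le2s+2W_2^2\le2s+4s\,\mathrm{KL}$. Hence

$$
\int\mathrm{Var}_{\tilde Q_y}F(y,\cdot)\,\nu(\mathrm dy)\le s\,\big(2+4H(\mu)+4As\big).\tag{5}
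$$

## Appendix D. Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Write $\Delta=\Delta_D(b_0,b_1)$ and $w=w(\Lambda)$, and set

$$
M=\Lambda^q\varepsilon^{1-q},\qquad \omega=\min\Big(\frac{\mathrm dD}{\mathrm d\nu},M\Big)\nu,\qquad \zeta=\frac\varepsilon{\sqrt{ML^3}},\qquad \eta=\zeta^4.
$$

Note that $\log(1/\eta)\lesssim L$. By Lemma 1(a), the measure $D-\omega$ has mass at most $\varepsilon$. By Lemma 1(b), it contributes $\lesssim\varepsilon\sqrt{L/K}$ to the integral in the theorem. It remains to bound the integral against $\omega$.

**(1) A ray of transport problems.** Extend $J$ to pairs of finite measures of equal mass. It is positively homogeneous and subadditive. Put $z_0=(D,b_0)$ and $z_1=(D,b_1)$. For $\lambda\ge0$, define

$$
z^\lambda=(D^\lambda,b^\lambda)=z_0+\lambda z_1+\lambda\eta(\nu,\nu),\qquad g(\lambda)=J(z_0)+\lambda J(z_1)-J(z^\lambda).
$$

Let $v^\lambda$ be the optimal displacement field of $z^\lambda$. The function $g$ is concave and nonnegative on $[0,\infty)$, so it is nondecreasing. Also $g(0)=0$.

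Let $z,z'$ be any two pairs of measures in $\mathbb D_\Lambda$. Each marginal of $z+tz'$ is within $W_2$ distance $\sqrt t\,w$ of the corresponding marginal of $(1+t)z$. The triangle inequality then gives

$$
J(z+tz')\ge J(z)-2\sqrt t\,w^2.
$$

We apply this first with $z=z_0$, and then with $z=(z_0+z_1)/2$ at $\lambda=1$. Since $g$ is nondecreasing, we obtain

$$
g(\lambda)\le\min\big\{4\sqrt\lambda\,w^2,\ \Delta+3\zeta^2w^2\big\}\qquad(0\le\lambda\le1).\tag{6}
$$

**(2) One step along the ray.** Fix $\lambda\in(0,1/2]$ and put $H_\lambda=q\log\big(3e\Lambda/(\lambda\eta)\big)$. We claim that

$$
\int|v^{2\lambda}-v^\lambda|\,\mathrm d\omega\le2\sqrt{M(2+4H_\lambda)\,g(\lambda)}.\tag{7}
$$

Fix $s>0$. For $a>0$, apply (G5) to $z^a$. Let $Q^a$ be the kernel, $\varphi_a,\psi_a$ the potentials, and $j_s(a)$ the value. Put

$$
\sigma_s(a)=\int\varphi_a\,\mathrm d(D+\eta\nu)+\int\psi_a\,\mathrm d(b_1+\eta\nu).
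$$

For positive parameters, the marginals are bounded by multiples of one another, so the following integrals are finite. The form of the kernels gives

$$
s\int\mathrm{KL}(Q_y^{a'}\|Q_y^a)\,D^{a'}(\mathrm dy)=j_s(a')-j_s(a)-(a'-a)\,\sigma_s(a).\tag{8}
$$

Thus $j_s$ is convex, with subgradient $\sigma_s$. As $s\to0$, it converges pointwise to $a\mapsto J(z^a)$. Therefore $\Sigma_s=\lambda\big(\sigma_s(2\lambda)-\sigma_s(\lambda)\big)$ satisfies

$$
\limsup_{s\to0}\Sigma_s\le\lambda\big(g'_-(\lambda)-g'_+(2\lambda)\big)\le g(\lambda).\tag{9}
$$

Each $Q^a$ has the form required by Theorem 2. On $\mathbb R^d$, its normalizing integral is finite on a convex set of full measure, and hence everywhere.

Now let $a\in[\lambda,2\lambda]$. Since $D^a\ge\lambda\eta\nu$, the image of $\nu$ under $Q^a$ is at most $b^a/(\lambda\eta)$. This image lies in $\mathbb D_{3\Lambda/(\lambda\eta)}$, so its entropy is at most $H_\lambda$. Take $F(y,u)=\min\{B,|u-v^\lambda(y)|\}$ with $B>0$. From (5) and $\omega\le M\nu$,

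$$
\int\mathrm{Var}_{\tilde Q_y^a}F\,\mathrm d\omega\le sM\Gamma_s,\qquad\text{where }\Gamma_s=2+4H_\lambda+4As.\tag{10}
$$

We also need an elementary inequality for two probability measures $P,P'$. Let $\delta$ be the difference of the means of $F$ under them, and let $V,V'$ be the two variances. Put $h^2=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2\le\mathrm{KL}(P'\|P)$. Centering $F$ at the average of its two means and applying Cauchy–Schwarz gives $|\delta|\le h\sqrt{2(V+V')+\delta^2}$. Since also $|\delta|\le2Bh$,

$$
|\delta|\le\sqrt{2(V+V')\,\mathrm{KL}(P'\|P)}+2B\,\mathrm{KL}(P'\|P).\tag{11}
$$

Divide $[\lambda,2\lambda]$ into $n$ equal intervals with endpoints $a_0<\dots<a_n$. By (8), convexity, and $\omega\le D^{a_i}$,

$$
\sum_{i<n}\int\mathrm{KL}(Q_y^{a_{i+1}}\|Q_y^{a_i})\,\mathrm d\omega\le\frac{\Sigma_s}{sn}.
$$

Sum (11) over these intervals, integrate against $\omega$, and use Cauchy–Schwarz with (10). The result is

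$$
\int\Big|\int F\,\mathrm d\tilde Q_y^{2\lambda}-\int F\,\mathrm d\tilde Q_y^\lambda\Big|\,\mathrm d\omega\le2\sqrt{M\Gamma_s\Sigma_s}+\frac{2B\Sigma_s}{sn}.
$$

Let $n\to\infty$, and then let $s\to0$. By (G1) and (G5), the left side tends to $\int\min\{B,|v^{2\lambda}-v^\lambda|\}\,\mathrm d\omega$. Using (9) and letting $B\to\infty$ proves (7).

**(3) Summation.** The plan $(\mathrm{id},\exp v^\lambda)_\#D$ is optimal. Its second marginal is a probability measure below $b^\lambda$, so it tends to $b_0$ as $\lambda\to0$. By (G1), $v^\lambda\to v_{D,b_0}$ in $D$-measure. Fatou's lemma, (6) and (7) now give

$$
\int|v_{D,b_0}-v^1|\,\mathrm d\omega\lesssim\sum_{k\ge1}\sqrt{M(L+k)\min\{2^{-k/2}w^2,\ \Delta+\zeta^2w^2\}}.
$$

Use the second entry of the minimum for the $O(L)$ indices with $2^{-k}\ge\eta$, and the first entry for the others. The sum is then

$$
\lesssim\sqrt{ML^3}\,\big(\sqrt\Delta+\zeta w\big)=\sqrt{ML^3\Delta}+\varepsilon w.
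$$

The problem $z^1=z_0+z_1+\eta(\nu,\nu)$ is symmetric in $b_0$ and $b_1$. The same bound therefore holds for $v_{D,b_1}-v^1$, and the triangle inequality completes the proof. ∎

*Proof of Corollary 1.* Lemma 1(c) with $\xi=t$ gives $\Delta_D(b_0,b_1)\lesssim t\log(e\Lambda/t)/K$. Put $\varepsilon=(\Lambda^qt)^{1/(q+1)}$, which is at least $t$. If $\varepsilon\le1$, apply Theorem 3. Otherwise use $\int|v_{D,b_i}|\,\mathrm dD\le w(\Lambda)$. ∎

## Appendix E. Proof of Theorem 4

*Proof.* By Lemma 1(d), all barycenters below lie in $\mathbb D'=\mathbb D_{e\Lambda}$. We apply Lemma 1 to $\mathbb D'$ with $\xi=1/m$, so that $R=w(e\Lambda m)\asymp\sqrt{L/K}$. Put $G=e^{\sqrt\kappa R}$.

By Toponogov's hinge theorem, minimizing vectors $u,u'$ of length at most $R$ satisfy $\mathsf d(\exp_yu,\exp_yu')\le G|u-u'|$. By Lemma 1(b), the set where either displacement is longer than $R$ contributes at most $4R/m$ to the integral below. Let $\varepsilon\in[1/m,1]$ and $M=\Lambda^q\varepsilon^{1-q}$. For all $D,b_0,b_1\in\mathbb D'$, Theorem 3 gives

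$$
W_1(b_0,b_1)\le\int\mathsf d(T_{D,b_0},T_{D,b_1})\,\mathrm dD\lesssim G\Big(\sqrt{ML^3\Delta_D(b_0,b_1)}+\varepsilon R\Big).\tag{12}
$$

Each part of the proof uses its own value of $\varepsilon$. If that value exceeds one, the claim follows directly from the bound $W_2\le R$ on $\mathbb D'$. We may therefore assume $\varepsilon\le1$.

**(1) Generalization error.** Replace $D_1$ by an independent copy. Let $\hat{\mathcal E}'$ and $\hat b'$ be the new empirical risk and barycenter, and put $y=W_1(\hat b,\hat b')$. The optimality of both barycenters and Lemma 1(c) give

$$
\frac1m\sum_i\Delta_{D_i}(\hat b,\hat b')\le\hat{\mathcal E}(\hat b')-\hat{\mathcal E}(\hat b)\le(\hat{\mathcal E}-\hat{\mathcal E}')(\hat b')-(\hat{\mathcal E}-\hat{\mathcal E}')(\hat b)\le\frac2m\Big(Ry+\frac{R^2}m\Big).
$$

Average (12) over the $D_i$ and solve for $y$. This yields $y\lesssim G^2L^3R\,(M/m+\varepsilon)$. Choose $\varepsilon=\Lambda m^{-1/q}$, so that $M/m=\varepsilon$. By exchangeability and Lemma 1(c),

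$$
\mathbb E\,\mathrm{Err}(\hat b)=\mathbb E\big[J(D_1,\hat b')-J(D_1,\hat b)\big]\lesssim G^2L^3R^2\,\Lambda m^{-1/q}.\tag{13}
$$

Finally, $\mathbb E\hat{\mathcal E}(\hat b)\le\mathcal E(b^*)$. This proves (i).

**(2) Alignment error.** The optimality of $b^*$ gives $E_D\Delta_D(\hat b,b^*)\le\mathcal E(\hat b)-\mathcal E(b^*)$. Take expectations in (12), use (13), and choose $\varepsilon=\Lambda m^{-1/(q(q+1))}$. Then $M\Lambda m^{-1/q}=\varepsilon^2$, and (iii) follows.

**(3) Linearization.** We turn to (ii). For a bounded $R$-Lipschitz function $\psi$, let

$$
\ell(\psi;D,b)=\int\psi\,\mathrm db+\int\inf_x\big[c_R(y,x)-\psi(x)\big]\,D(\mathrm dy).
$$

This is concave in $\psi$, and it is affine and weakly continuous in $(D,b)$. By Kantorovich duality, its supremum over $\psi$ is $J_R(D,b)$. Since $\mathbb D'\times\mathbb D'$ is compact, finitely many functions $\psi$ attain this supremum up to any prescribed error.

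Apply the minimax theorem to $b\in\mathbb D'$ and to measurable maps $D\mapsto\psi_D$ with finitely many values. Together with Lemma 1(c), it provides one such map for which

$$
E_D\,\ell(\psi_D;D,b)\ge\mathcal E(b^*)-\frac{2R^2}m\qquad\text{for all }b\in\mathbb D'.\tag{14}
$$

Define

$$
B_D(b)=J(D,b)-\ell(\psi_D;D,b)\ge0,\qquad N=\frac1m\sum_i\psi_{D_i}-E_D\psi_D.
$$

By (14), both $E_DB_D(b^*)$ and $\int E_D\psi_D\,\mathrm d(b^*-\hat b)$ are at most $2R^2/m$. Since $\ell$ is affine in $b$, we have $\Delta_D(\hat b,b^*)\le B_D(\hat b)+B_D(b^*)$. The optimality of $\hat b$ gives

$$
\frac1m\sum_iB_{D_i}(\hat b)\le\frac1m\sum_iB_{D_i}(b^*)+\int\frac1m\sum_i\psi_{D_i}\,\mathrm d(b^*-\hat b).
$$

Combining these facts,

$$
\mathbb E\,\frac1m\sum_i\Delta_{D_i}(\hat b,b^*)\le\frac{6R^2}m+\mathbb E\int N\,\mathrm d(b^*-\hat b).\tag{15}
$$

**(4) The linear term.** The function $N$ is $2R$-Lipschitz. At almost every point, $\nabla N$ is an average of $m$ independent centered vectors of norm at most $2R$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives $\Pr(|\nabla N|>t)\le2e^{-mt^2/(8R^2)}$. Hence

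$$
\Xi=\int\exp\Big(\frac{m|\nabla N|^2}{16R^2}\Big)\mathrm d\nu\qquad\text{satisfies}\qquad\mathbb E\,\Xi\le3.
$$

The event $\Xi>3m$ has probability at most $1/m$, so it contributes at most $2R^2/m$ to (15). Outside this event, the variational formula for entropy gives

$$
\int|\nabla N|^2\,\mathrm d\mu\le\frac{16R^2}m\big(H(\mu)+\log(3m)\big)\qquad\text{for every }\mu\ll\nu.\tag{16}
$$

Split a $W_1$-optimal plan between $b^*$ and $\hat b$ into the diagonal, the part $\{\mathsf d>R\}$, and the shells $\{2^{-k}R<\mathsf d\le2^{1-k}R\}$ for $k\ge1$. Let $\theta_k$ be the mass of shell $k$. We bound the contribution of each piece to $\int N\,\mathrm d(b^*-\hat b)$.

- The diagonal contributes nothing. The part $\{\mathsf d>R\}$ contributes at most $2R^2/m$, by Lemma 1(b).
- The shells with $\theta_k<1/m$ contribute at most $4R^2/m$ in total.
- If $\theta_k\ge1/m$, the normalized marginals of shell $k$ have entropy $\lesssim L$, and their $W_2$ distance is at most $2^{1-k}R$. By (G2), the entropy stays $\lesssim L$ along the $W_2$ geodesic between them. Integrating $\nabla N$ along this geodesic and using (16) bounds the contribution by $\lesssim\theta_k2^{-k}R\cdot R\sqrt{L/m}$.

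We have $\sum_k\theta_k2^{-k}R\le W_1(\hat b,b^*)$. Writing $x=\mathbb EW_1(\hat b,b^*)$, the right side of (15) is therefore $\lesssim R\sqrt{L/m}\,x+R^2/m$.

**(5) Conclusion.** Average (12) over the $D_i$ and take expectations. By Jensen's inequality,

$$
x\lesssim G\Big(\sqrt{ML^3\big(R\sqrt{L/m}\,x+R^2/m\big)}+\varepsilon R\Big).
$$

Since $M\ge1$, this gives $x\lesssim G^2L^{7/2}R\,(M/\sqrt m+\varepsilon)$. Choose $\varepsilon=\Lambda m^{-1/(2q)}$, so that $M/\sqrt m=\varepsilon$. This proves the $W_1$ bound in (ii). The $W_2$ bound follows from Lemma 1(c). ∎

## Appendix F. Proof of Theorem 5

*Proof.* By scaling, we may take $K=1$. It suffices to treat $d=2$. Indeed, taking the product of every domain with a standard Gaussian in the other coordinates does the same to the barycenter, and projection does not increase Wasserstein distances.

We use the following formula of Agueh and Carlier (2011). For domains with weights $\pi_k$,

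$$
\min\mathcal E=\frac12\min E\Big[\sum_k\pi_k|Z_k|^2-\Big|\sum_k\pi_kZ_k\Big|^2\Big]=\frac12\min E\sum_{k<l}\pi_k\pi_l|Z_k-Z_l|^2.\tag{17}
$$

The minimum is over couplings $(Z_k)$ of the domains. At the optimum, $\sum_k\pi_kZ_k$ has the law of the barycenter.

**(1) Three singular domains.** Let $X$ be uniform on $[-1,1]$, and let $Y$ be uniform on $[-3,-2]\cup[2,3]$. Define

$$
P_0=\mathrm{law}(2X,0),\qquad P_\pm=\mathrm{law}(\pm\operatorname{sgn}Y,\ 2Y).
$$

For $|t|\le1/8$, give them the weights $\pi_0=\frac12$ and $\pi_\pm=\frac14\pm\frac t2$. Let $\mathcal E_t$ be the resulting risk. The term $E\sum_k\pi_k|Z_k|^2$ does not depend on $t$.

At $t=0$, any coupling, written in terms of $X,Y_+,Y_-$, satisfies

$$
\Big|\sum_k\pi_kZ_k\Big|^2=\Big(X+\frac{\operatorname{sgn}Y_+-\operatorname{sgn}Y_-}4\Big)^2+\Big(\frac{Y_++Y_-}2\Big)^2\le X^2+\frac{Y_+^2+Y_-^2}2.
$$

This is clear when the signs agree. When they differ, the first square exceeds $X^2$ by at most $5/4$, while the second falls short of $(Y_+^2+Y_-^2)/2$ by at least $4$.

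For $t\ne0$, choose the coupling with $Y_+=Y_-=Y$ and $\operatorname{sgn}Y=\operatorname{sgn}(tX)$. The weighted sum is $(X+t\operatorname{sgn}Y,\,Y)$, and its second moment is at least $EX^2+EY^2+|t|$. By (17),

$$
\min\mathcal E_t\le\min\mathcal E_0-|t|/2.
$$

**(2) Thickening.** Put $\tau=1/(8\sqrt m)$ and $h=\tau/128$. Add independent uniform noise on $[-h,h]$ to the second coordinate of $P_0$ and to the first coordinate of $P_\pm$. We keep the same notation for the new domains and risks. Each domain now has Lebesgue density $1/(8h)$ on its support.

All supports and barycenters lie in the ball of radius $8$, so each minimal risk changes by at most $16h$. Hence

$$
\min\mathcal E_{\pm\tau}\le\min\mathcal E_0-\tau/4.\tag{18}
$$

Let $\beta_\pm$ minimize $\mathcal E_{\pm\tau}$, and put $\chi=J(P_+,\cdot)-J(P_-,\cdot)$. Since $\mathcal E_t=\mathcal E_0+t\chi/2$, inequality (18) gives $\chi(\beta_+)\le-1/2$ and $\chi(\beta_-)\ge1/2$. On measures in the ball, $\chi$ is $32$-Lipschitz for $W_1$. Therefore $W_1(\beta_+,\beta_-)\ge1/32$.

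**(3) Enforcing regularity.** Let $\mu_0$ be uniform on a unit disk whose distance from the origin is a large absolute constant. Replace each $P_k$ by $\theta P_k+(1-\theta)\mu_0$. The density of this measure has $L^p(\nu)$ norm at most $c_1(1+\theta\tau^{-1/q})$, where $c_1$ is absolute. For $\Lambda\ge\Lambda_0=2c_1$, we may thus take

$$
\theta=\min\{1,\ \Lambda\tau^{1/q}/(2c_1)\},
$$

which is at least an absolute multiple of $r$.

An optimal coupling in (17) never mixes the two clusters. Indeed, the three marginals of its mixed part give equal mass to each cluster. That part can therefore be recoupled within the clusters, which is cheaper once they are far apart.

It follows that the two barycenters are $b_\pm^*=\theta\beta_\pm+(1-\theta)\mu_0$, and that every minimal risk is multiplied by $\theta$. The same recoupling argument applies to $W_2(b_+^*,b_-^*)$. Hence

$$
W_1(b_+^*,b_-^*)\ge\theta/32,\qquad W_2^2(b_+^*,b_-^*)\ge\theta/1024.
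$$

Also, $\mathcal E_\tau+\mathcal E_{-\tau}=2\mathcal E_0$. By (18), the two excess risks of any template add up to at least $\theta\tau/2$.

**(4) Testing.** The relative entropy between the two meta-distributions is

$$
\tau\log\frac{1+2\tau}{1-2\tau}\le5\tau^2.
$$

By Pinsker's inequality, the laws of the $m$ source domains are within total variation $1/5$ of each other. Le Cam's two-point inequality, applied to the three separations in step (3), gives the three lower bounds. ∎
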